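# The Worst-Case Memory of Retrospective Spectrum Access with Inertia: Logarithmic on Two Channels, Linear on Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the retrospective spectrum access protocol (RSAP) of Iellamo, Chen and Coupechoux, a user returns to the best channel of the last $H$ iterations unless inertia holds it back. We ask how large $H$ must be for $N$ users to spend a prescribed fraction of the time at a pure Nash equilibrium. We consider games without payoff ties, a fixed positive inertia, and the limit of vanishing exploration. The worst-case answer is $\Theta(\log N)$ on two channels and $\Theta(N)$ on any fixed number $C\ge3$ of channels. The linear upper bound rests on an exact result about singleton congestion games with player-specific payoffs and no ties. From every profile, some path of at most $N+\lfloor\min(N,C-1)/2\rfloor$ better replies reaches an equilibrium, and this is optimal for all $N$ and all $C\ge2$. The classical bound is of order $CN^2$.**

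## I. Introduction

RSAP [1] is a payoff-based rule by which the secondary users of a cognitive radio network select their channels. Its distinctive ingredients are a finite memory and inertia, and they work against each other. A user who has tried a poor channel may be held there until it has forgotten the good one. Consequently, no finite memory confines the long-run play to equilibria, and one has to ask how much memory is enough.

For games without ties and vanishing exploration, our answer has two parts: (1) the worst-case memory requirement is logarithmic in the number of users on two channels, and linear on any larger fixed number of channels; (2) an equilibrium can always be reached by better replies in which nobody moves more than twice, and we determine the worst-case length of a shortest such path exactly. The second result, together with a count of these paths, is the reason why linear memory suffices.

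Section II reviews earlier work. Sections III and IV describe the game, the protocol and the question. Section V contains the proofs, and Section VI derives consequences for delay and for homogeneous users.

## II. Related Work

RSAP is close to the rules of Marden *et al.* [2] and of Zhu and Martínez [3]. Memory and inertia in imitation dynamics are studied by Alós-Ferrer [4]. Hart and Mas-Colell [5] and Jaggard *et al.* [6] ask how much recall uncoupled dynamics need when the rule can be designed freely and all actions are observed. We know of no earlier bound on the memory that RSAP needs.

The underlying games are those of Milchtaich [7]. He showed that improvement paths can cycle on three channels but not on two, and that an equilibrium can be reached from any profile by at most $CN(N+1)/2$ best replies. Polynomial bounds were later obtained for matroid games [8] and for games with priorities [9]. To our knowledge, no subquadratic bound was known for $C\ge3$, even for the better replies that we use. Following one of Milchtaich's paths would give a memory bound of $O(CN^2\log(NC))$. We obtain $O(N\log C)$.

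Ackermann and Röglin [10] bounded the convergence time of random *best* replies on trees and circles, and conjectured that it is superpolynomial in general. Exponential lower bounds are known for matching markets [11]. RSAP leads instead to random *better* replies with mistakes. For this process we need to control the stationary distribution, on as few as three channels and with the product-form payoffs of [1].

Our path construction starts from a variant of deferred acceptance [12], [13]. Passing a surplus or a vacancy from channel to channel is an idea found in [7], [10]. The reduction to a chain on rest states is standard [14].

## III. System Model and Game Formulation

There are $N$ users and $C\ge2$ channels. A profile $\mathbf s$ assigns a channel $s_j$ to each user $j$. The *load* $n_i$ is the number of users on channel $i$.

**Definition 1 (Games).** *In a player-specific game, user $j$ receives $u_j(i,n)$ on channel $i$ at load $n$. This payoff is strictly decreasing in $n$, and there are no ties: $u_j(i,n)\ne u_j(k,n')$ whenever $i\ne k$. A spectrum access game is a player-specific game with $u_j(i,n)=\mu_i\,p_j(n)$, where $\mu_i,\ p_j(n)\in(0,1]$.*

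Here $\mu_i$ is the availability of channel $i$, and $p_j(n)$ is a probability of successful transmission. As in the analysis of [1], users observe their own payoffs exactly.

**Definition 2 (Improvements and equilibria).** *A move is a change of channel by one user. It is an improvement (a better reply) if it raises that user's payoff, and a mistake otherwise. A pure Nash equilibrium (PNE) is a profile with no improvement. The set of PNEs is denoted by $E$.*

## IV. Retrospective Spectrum Access Protocol

All users have the same memory length $H\ge1$, inertia $\rho\in[0,1)$ and exploration probability $\epsilon$.

**Algorithm 1** RSAP [1], for one user after iteration $t$

1. Remember the channels used and the payoffs received at iterations $t-H,\dots,t$.
2. With probability $\epsilon$, choose a channel uniformly at random.
3. Otherwise, if some remembered payoff exceeds the current one, go with probability $1-\rho$ to the channel of the best remembered payoff.
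4. In all other cases, stay.

This defines a Markov chain on sequences of $H+1$ profiles, which is ergodic for $\epsilon>0$. A *rest state* is a constant sequence, and we identify it with its profile. For $\rho>0$, let $\pi$ be the limit of the stationary distribution as $\epsilon\to0$. Proposition 1 shows that it exists and is carried by the rest states.

**Definition 3 (Memory requirement).** *Fix $\rho,\eta\in(0,1)$. Then $H^*(N,C)$ is the least $H$ such that $\pi(E)\ge1-\eta$ in every spectrum access game with $N$ users and $C$ channels.*

## V. Convergence Analysis

### A. Small-Noise Limit

Put $\delta=\rho^H$. Let $P$ be the following chain on profiles. In each step, a pair $(j,k)$ of a user and a channel is drawn uniformly. If $k\neq s_j$, user $j$ moves to $k$ with probability $1$ when this is an improvement, and with probability $\delta$ when it is a mistake. Let $\tau(\mathbf s)$ be the expected number of steps needed to reach $E$ from $\mathbf s$. It is finite by [7].

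**Proposition 1.** *If $\rho>0$, then $\pi$ exists and is the stationary distribution of $P$. For every $\rho\in[0,1)$, the expected time that RSAP takes from a rest state $\mathbf s$ to a rest state in $E$ is $(\tau(\mathbf s)+o(1))/(N\epsilon)$ as $\epsilon\to0$.*

*Proof:* Suppose first that nobody explores. Once a user's current payoff is the largest in its memory, it never changes channel again. Indeed, this record beats all records of other channels and is forgotten after them. Until this happens, the largest remembered payoff drops strictly every $H+1$ iterations. There are finitely many payoff values, so a rest state is reached in bounded time.

Now let a single user $j$ explore channel $k$ from a rest state. The others remember only one channel each and do not move. If the move is an improvement, $j$ stays on $k$. If it is a mistake, the old record is available for exactly $H$ decisions, so $j$ ends on $k$ with probability $\rho^H$.

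Watched on the rest states only, RSAP therefore has transition matrix $I+N\epsilon(P-I)+O(\epsilon^2)$. Each of these transitions lasts $1+O(\epsilon)$ iterations on average. Both claims follow, since $P$ is irreducible when $\delta>0$. ■

*Remark.* For $\rho>0$, every profile has positive probability under $\pi$. Thus the convergence asserted in Theorem 3(a) of [1] does not hold at fixed $H$. The proof of Lemma 4 there omits the event that the exploring user forgets its old channel.

One step of $P$ leaves $E$ with probability at most $\delta$. Summing the lengths of the excursions from $E$ gives
$$1-\pi(E)\le\delta\,\max_{\mathbf s}\tau(\mathbf s).\tag{1}$$

### B. Short Path Theorem

Fix a player-specific game and an initial profile $\mathbf s$. Set $u_j(i,0)=+\infty$ and $u_j(i,N+1)=-\infty$.

Given a load vector $n^*$, let $v_j=\max_i u_j(i,n_i^*+1)$, and let $b_j$ be the unique channel attaining this maximum. Call $j$ *content* if $u_j(s_j,n^*_{s_j})\ge v_j$. A profile with loads $n^*$ is a PNE if every user $j$ receives at least $v_j$.

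**Definition 4 (Goal).** *Let $x_i\in\{n_i^*,n_i^*+1\}$ for each $i$. Channel $s_j$ is admissible for $j$ if $j$ is content. A channel $k\ne s_j$ is admissible for $j$ if*
$$u_j(k,x_k)\ge v_j\quad\text{and}\quad u_j(k,x_k)>u_j(s_j,x_{s_j}).\tag{2}$$
*A goal is a profile $\mathbf g$ with loads $n^*$ in which every $g_j$ is admissible for $j$.*

**Lemma 1.** *A goal exists for some $n^*$ and $x$.*

*Proof:* Give each pair $(j,i)$ a level $y_{ji}$, initially $1$. User $j$ *demands* the channel maximizing $u_j(i,y_{ji})$. Let $d_i$ be the number of users demanding $i$. Each channel $i$ has a fixed list of all users, in which those with $s_j\ne i$ precede those with $s_j=i$.

While some channel has $d_i>\min_jy_{ji}$, raise by one the first minimal level in its list. Levels never exceed $N$, so the procedure stops. Along each list, the levels are always nonincreasing and differ by at most one.

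A raise from $y$ to $y+1$ at channel $i$ requires $d_i\ge y+1$. It lowers $d_i$ by at most one and lowers no other demand. Hence $\max_jy_{ji}\le d_i+1$ throughout, and at the end $d_i\le y_{ji}\le d_i+1$ for all $j$ and $i$.

Let $\mathbf g$ be the final demands and let $n^*=d$. By the order of the lists, we can choose $x_i$ among the levels of channel $i$ so that $y_{ji}\ge x_i$ when $s_j\ne i$, and $y_{ji}\le x_i$ when $s_j=i$. For every user,
$$u_j(g_j,y_{jg_j})=\max_iu_j(i,y_{ji})\ge v_j.$$
If $g_j=s_j$, this shows that $j$ is content. Otherwise (2) follows from this inequality and from
$$u_j(g_j,x_{g_j})\ge u_j(g_j,y_{jg_j})>u_j(s_j,y_{js_j})\ge u_j(s_j,x_{s_j}).\qquad■$$

**Theorem 1 (Short paths).** *In a player-specific game, every profile is joined to a PNE by a path of improvements in which at most $\lfloor\min(N,C-1)/2\rfloor$ users move twice and the others move at most once. For all $N\ge1$ and $C\ge2$, there are a player-specific game and a profile from which $N+\lfloor\min(N,C-1)/2\rfloor$ improvements are necessary.*

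*Proof:* Take $n^*$ and $x$ from Lemma 1. Define the *fallback* of $j$ as $f_j=s_j$ if $j$ is content, and $f_j=b_j$ otherwise. The fallback is admissible, because in the second case
$$u_j(s_j,x_{s_j})\le u_j(s_j,n^*_{s_j})<v_j\le u_j(b_j,x_{b_j}).$$

Choose a goal $\mathbf g$ maximizing the number of users with $g_j=f_j$. Let $D$ be the digraph on the channels with an arc $g_j\to f_j$ for each user with $g_j\ne f_j$. Then $D$ is acyclic: assigning the users of a cycle to their fallbacks would preserve the loads and give a better goal.

A user is *pending* if $g_j\ne s_j$ and it has not moved yet. The *pending graph* has an arc $s_j\to g_j$ for each pending user. Channel $i$ is *high* if its current load is at least $x_i$, and *low* otherwise. By (2), executing a pending arc from a high channel to a low channel is an improvement.

*Stage 1.* Execute such arcs for as long as there are any. In the pending graph, outdegree minus indegree at $i$ equals $n_i-n_i^*$. If $n\ne n^*$, some directed path leads from a channel with $n_i>n_i^*$, which is high, to one with $n_k<n_k^*$, which is low. This path contains an arc from high to low.

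The stage therefore ends with $n=n^*$. Every component of the pending graph is then Eulerian. Having no arc from high to low, it is entirely high or entirely low. Deleting cycles preserves these properties.

*Stage 2.* While some pending user $j$ has $g_j=f_j$, take a simple cycle through its arc. This user is not content and $g_j=b_j$, so its move is an improvement. Execute it first.

- If the cycle was low, execute the other arcs in forward order. Each leaves the channel that has just gained a user, which is now high, and enters a low channel.
- If the cycle was high, execute them in backward order. Each leaves a high channel and enters the channel that has just lost a user, which is now low.

In both cases the loads return to $n^*$.

*Stage 3.* All pending users now have $g_j\ne f_j$. In a low component, $x_{g_j}=n^*_{g_j}+1$, so (2) forces $g_j=b_j$. Hence $f_j\ne b_j$, and $j$ is content. These users stay where they are.

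Let $\Gamma$ be a high component with at least one arc. Each channel of $\Gamma$ is the goal of a pending user of $\Gamma$, who contributes an arc of $D$ leaving that channel. As $D$ is acyclic, one of these users $j$ has $f_j\notin\Gamma$. Since $s_j\in\Gamma$, this user is not content and $f_j=b_j$.

Move $j$ to $b_j$. This raises its payoff to $v_j$ and leaves a vacancy on $s_j$. Take an Euler circuit of $\Gamma$ that begins with the arc of $j$, and execute its other arcs in backward order. Each goes from a high channel to the current vacancy, which is low. The vacancy ends on $g_j$. Finally move $j$ from $b_j$ to $g_j$, which is an improvement by (2) and the absence of ties. The loads are again $n^*$, and we proceed to the next high component.

At the end every user $j$ receives at least $v_j$, so the profile is a PNE. One user moved twice for each component treated. Each such component has at least two users and two channels, and a sink of $D$ lies in none of them. This proves the upper bound.

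For the lower bound, let $q=\lfloor\min(N,C-1)/2\rfloor$. For $r=1,\dots,q$, create two users:

- User $j_r$ starts on $2r-1$. It prefers being alone on $2r$, then channel $C$ at any load, then $2r-1$ at any load.
- User $j_r'$ starts on $2r$. It prefers being alone on $2r-1$, then $2r$ at any load.

The other $N-2q$ users start on channel $1$ and prefer $C$, then $1$, at any loads. All unlisted outcomes are worse than the listed ones.

By induction along any improvement path, channels other than $C$ are entered only when empty, and no unlisted outcome occurs. So $j_r'$ cannot move before $j_r$, and the first move of $j_r$ is to $C$. At the final PNE the other $N-2q$ users are on $C$ and $j_r$ has left $2r-1$. Hence $j_r'$ is on $2r-1$, and hence $j_r$ is on $2r$. This takes $3q+(N-2q)=N+q$ moves. ■

### C. A Game That Avoids Its Equilibria

Fix $C\ge3$. In this subsection, implied constants depend on $C$ only. We take $\xi>0$ small in terms of $C$, then $N$ large, and put $m=\lfloor\xi^2N\rfloor$. We run $P$ in continuous time, giving each improvement rate $1$ and each mistake rate $\delta$. This does not change $\pi$.

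*Loads.* The reference loads are $m+1$ on channel 1, $\lfloor N/3\rfloor$ on channel 2, $m+i$ on each channel $i\ge4$, and the remainder on channel 3. Let $z_i$ be the load of channel $i$ minus its reference load. The *box* is the set of load vectors with
$$-1\le z_1\le2,\qquad-1\le z_2\le1,\qquad-2\le z_3\le1,\qquad z_i=0\ \ (i\ge4).$$
Write these constraints as $\ell_i\le n_i\le r_i$. The intervals $[\ell_i,r_i]$ are disjoint, and $\ell_i\ge m$. We denote a point of the box by $(z_1,z_2)$.

*Payoffs.* Define the *tier* $\kappa_i(n)$ to be $1$ for $n\le\ell_i$, $0$ for $\ell_i<n\le r_i$, and $-1$ for $n>r_i$. Put $K(n)=\sum_i\kappa_i(n)$ and $c_i=-\sum_{k\ne i}\kappa_k(r_i)$, and let
$$\mu_i=e^{10(c_i-C)},\qquad p_j(n)=\exp\Big(10(K(n)-C)-\sigma_j(n)-\frac n{2N}\Big).$$
There are $\lfloor N/10\rfloor$ users of type A and $2Cm$ of type B. The rest are of type R. Table I gives $\sigma_j$ on the intervals $(\ell_i,r_i]$, and $\sigma_j=0$ elsewhere.

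TABLE I. VALUES OF $\sigma_j$ (SMALLER IS BETTER)

| Type | $z_1=0$ | $z_1=1,2$ | $z_2=0$ | $z_2=1$ | $z_3=-1$ | $z_3=0,1$ |
|---|---|---|---|---|---|---|
| A | 3 | 3 | 1 | 1 | 0 | 2 |
| B | 0 | 3 | 1 | 1 | 2 | 2 |
| R | 2 | 2 | 0 | 3 | 1 | 1 |

Each $p_j$ is strictly decreasing, since $\sigma_j$ drops only where $K$ does. A tie would force equal loads, because of the term $n/2N$, and then $c_i=c_k$. The $c_i$ are distinct, so this is a spectrum access game. We call it $\mathcal G_N$.

The integer $K(n)+c_i$ has the sign of $\kappa_i(n)$. Thus a higher tier is always better, and within tier 0 channels are compared by Table I.

*Outside the box.* Let $W=\sum_i\operatorname{dist}(n_i,[\ell_i,r_i])$. A move changes $W$ by the mover's old tier minus its new tier. So improvements never increase $W$, and a mistake increases it by at most 2.

If $W>0$, at least $m$ improvements decrease $W$. Indeed, $\sum\ell_i\le N\le\sum r_i$, so there are channels $i,k$ with $n_i>r_i$ and $n_k<r_k$, or with $n_i>\ell_i$ and $n_k<\ell_k$. Every user on $i$ reaches a higher tier by moving to $k$.

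*Inside the box.* Here improvements go from tier 0 to tier 0. Channels other than 2 and 3 hold at most $Cm$ users in total. Channels 2 and 3 each hold at least $N/5$ R-users, and together at least $m$ B-users.

Let $a$ be the number of A-users on channel 3. Call a move *slow* if it is a mistake, a move of a B-user, a departure from channel 1, or a departure of an A-user from channel 3. If $a\le3m$ and $\delta\le\xi^3$, slow moves in the box have total rate $O(m)$. The other moves are *fast*, and Table I shows the following.

- **(F1)** At $(k,0)$ with $k\le1$, there is no fast move.
- **(F2)** At $(2,0)$, the only fast moves are A-moves $2\to3$, leading to $(2,-1)$. Their rate is at least $N/20$ if $a\le3m$.
- **(F3)** At $(k,-1)$, the only fast moves are R-moves $3\to2$, leading to $(k,0)$. Their rate is at least $N/5$.
- **(F4)** At $(k,1)$, the fast moves include R-moves $2\to1$, leading to $(k+1,0)$. Their rate is at least $N/5$.

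By (F3) and (F4), a PNE has $z_2=0$. At $(1,0)$ and $(2,0)$, every user on channel 1 gains by moving to 3. At $(-1,0)$, every B-user on 2 or 3 gains by moving to 1. At $(-1,0)$ and $(0,0)$, every A-user on 3 gains by moving to 2. Hence
$$\text{every PNE has } z=0\text{ and }a=0.\tag{3}$$

The next lemma shows that $a$ is very unlikely to decay. The departures of A-users from channel 3 keep the loads moving. Now and then this leads to $z_1=2$, where (F2) and (F3) alternate and bring many A-users back.

**Lemma 2.** *Let $0\le\delta\le\xi^3$. From any profile with $a=3m-1$ and $W\le\xi m$, the chain reaches $a=3m$ before $a=0$ with probability $1-O(e^{-\xi m/2})$.*

*Proof:* Let $T=1/(4C)$, and split $[0,T]$ into consecutive thirds $I_1,I_2,I_3$. Sort the moves into $O(1)$ kinds according to the mover's type, its origin and destination, whether the move is a mistake, whether it decreases $W$, and the current load vector. All load vectors outside the box count as one value.

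For a kind and a time interval, let $M$ be the number of moves made and $\Lambda$ the integral of their total rate. Both $e^{M-(e-1)\Lambda}$ and $e^{(1-1/e)\Lambda-M}$ are martingales in the right endpoint. By the maximal inequality, with probability $1-O(e^{-\xi m/2})$ we have
$$M\le2\Lambda+\xi m\quad\text{and}\quad\Lambda\le2M+\xi m\tag{4}$$
for all kinds and all subintervals of $[0,T]$ that start at $0$, $T/3$ or $2T/3$. Assume (4). The rest of the proof is deterministic. Write $X\lesssim Y$ for $X\le O(Y)+O(\xi m)$.

While $a<3m$, A-users leave channel 3 at rate at most $3Cm$. By (4), at most $3m/2+O(\xi m)$ of them leave before the earlier of time $T$ and the first visit to $a=3m$. So $a\ge m$ until then. It remains to show that $m\le a<3m$ cannot hold throughout $[0,T]$. Suppose that it does.

Within any one of the three intervals, let $S(z)$ be $m$ times the time spent at $z$, and let $V(z)$ be the number of entries into $z$. The numbers of entries and exits differ by at most one.

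*Step 1: where the time is spent.* The number of mistakes is $\lesssim0$, and hence so is the number of moves that decrease $W$. These have rate at least $m$ outside the box, so the time spent there is $O(\xi)$.

There are $O(m)$ slow moves in the box. There are also $O(m)$ arrivals of A-users on channel 3, since $a<3m$ and there are $O(m)$ departures. By (F1) and (F2), the points of the box with $z_2\ne0$ are entered $O(m)$ times. By (F2)–(F4), the time spent at these points or at $(2,0)$ is then $O(m/N)=O(\xi^2)$. So in each interval
$$S(-1,0)+S(0,0)+S(1,0)\ge mT/3-O(\xi m).\tag{5}$$

*Step 2: the points $(0,0)$ and $(1,0)$ are both frequent.* Let $k\in\{-1,0,1\}$. By (F1), $V(k,0)\lesssim S(k,0)$. The total rate never exceeds $NC$, so (F4) gives
$$V(k,1)\lesssim\text{the number of moves from }(k,1)\text{ to }(k+1,0).\tag{6}$$
For $k\le0$, A-moves $3\to2$ lead from $(k,0)$ to $(k,1)$ at rate $a\ge m$. Therefore
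$$S(k,0)\lesssim V(k,1)\lesssim V(k+1,0)\lesssim S(k+1,0)\qquad(k=-1,0).$$
Moves $1\to3$ lead from $(1,0)$ to $(0,0)$ at rate at least $m$, so $S(1,0)\lesssim V(0,0)\lesssim S(0,0)$. Together with (5), this gives a constant $\gamma=\gamma(C)>0$ such that, for small $\xi$, in each interval
$$S(0,0)\ge\gamma m\quad\text{and}\quad S(1,0)\ge\gamma m.\tag{7}$$

*Step 3: channel 3 holds few B-users.* Let $\beta_i(t)$ be the number of B-users on channel $i$. The part of the box with $z_1=2$ is occupied for time $O(\xi^2)$ and can be left only by a slow move. It is therefore left, and entered, $\lesssim0$ times. By (6), $V(1,1)\lesssim0$.

B-moves $3\to2$ lead from $(1,0)$ to $(1,1)$ at rate $\beta_3$. By (7), it follows that $\beta_3(t)\lesssim0$ for some $t\in I_3$.

*Step 4: going back in time.* Suppose that $\beta_i(t)\lesssim0$ for some $t\le T$, and let $\beta^*$ be the maximum of $\beta_i$ on $[0,t]$. By (4), the number of B-users leaving $i$ during $[0,t]$ is at most
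$$2CT\beta^*+O(\xi m)=\beta^*/2+O(\xi m).$$
Both $\beta^*$ and the number of B-arrivals on $i$ during $[0,t]$ are at most $\beta_i(t)$ plus this number of departures. So both are $\lesssim0$.

Apply this with $i=3$. The B-moves $1\to3$ during $I_2$ number $\lesssim0$, and at $(1,0)$ they have rate $\beta_1$. By (7), $\beta_1(t)\lesssim0$ for some $t\in I_2$.

Now apply it with $i=1$, and consider $I_1$. There $\beta_1\lesssim0$ throughout, and the B-arrivals on channel 1 number $\lesssim0$. At $(-1,0)$ these arrivals have rate at least $m$, so $V(-1,0)\lesssim S(-1,0)\lesssim0$. At $(0,0)$, at least $m/2$ users on channel 1 are of type A or R. Each gains by moving to channel 3, which leads to $(-1,0)$. Hence $S(0,0)\lesssim0$, which contradicts (7) for small $\xi$. ■

### D. Main Results

**Proposition 2.** *In every player-specific game with $C=2$, we have $1-\pi(E)\le4\delta\lceil4N\ln(8N^2)\rceil$.*

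*Proof:* Each user has a threshold $\theta_j\in\{0,\dots,N\}$ and prefers channel 1 exactly when fewer than $\theta_j$ others use it. Let $\Psi=\sum_{j:s_j=1}\theta_j-n_1^2/2$, and let $\Delta=\max\Psi-\Psi$.

Let $J$ be the set of users who can improve. It consists of those on channel 2 with $\theta_j>n_1$ and those on channel 1 with $\theta_j<n_1$. An improvement by $j$ raises $\Psi$ by $|\theta_j-n_1|-\frac12\ge\frac12|\theta_j-n_1|$. By concavity of $-n_1^2/2$,
$$\Delta\le\sum_{j\in J}|\theta_j-n_1|\le N^2.$$

Without mistakes, each step thus multiplies the expectation of $\Delta$ by at most $1-1/(4N)$. Outside $E$ we have $\Delta\ge\frac12$. So $E$ is reached within $L=\lceil4N\ln(8N^2)\rceil$ steps with probability at least $3/4$.

A mistake occurs during these steps with probability at most $\delta L$. If $\delta L\le1/4$, then $\tau\le2L$ and (1) applies. Otherwise the claim is trivial. ■

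**Proposition 3.** *In every player-specific game and for every $\delta\in[0,1)$, we have $\max_{\mathbf s}\tau(\mathbf s)\le C^{9N}$.*

*Proof:* Consider the path of Theorem 1. Say that $N_1$ users move once and $q$ move twice. Group the former into at most $2C^2$ classes according to $s_j$, $g_j$, and whether $g_j=f_j$.

Each of their moves was shown to be an improvement using only the class of the mover and the current loads. Permuting the users within classes therefore gives further improvement paths to the same PNE. By the multinomial theorem, there are at least $N_1!/(2C^2)^{N_1}$ such paths.

The chain $P$ follows each of them with probability $(NC)^{-N_1-2q}$. We have $N_1!/N^{N_1}\ge N!/N^N\ge e^{-N}$. Also $(NC)^{2q}\le C^{2N}$, because $2q\le\min(N,C-1)$ and $N^{\min(N,C-1)}\le C^N$.

So from any profile, $E$ is reached within $2N$ steps with probability at least $(2eC^5)^{-N}$. Hence $\tau\le2N(2eC^5)^N\le C^{9N}$. ■

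**Proposition 4.** *For each $C\ge3$ there is $c>0$ such that, for all large $N$, the game $\mathcal G_N$ satisfies $\pi(E)\le\delta^{-2}e^{-cN}$ for every $\delta\in(0,1)$.*

*Proof:* First let $\delta>\xi^3$, and put $N_A=\lfloor N/10\rfloor$. The count $a$ increases at rate at least $\delta(N_A-a)$ and decreases at rate at most $Ca$. Balancing the stationary flows gives
$$\delta(N_A-k)\,\pi(a=k)\le C(k+1)\,\pi(a=k+1).$$
So $\pi(a=k)\ge\binom{N_A}{k}(\delta/C)^k\,\pi(a=0)$. Summing over $k$ and using (3) yields $\pi(E)\le(1+\xi^3/C)^{-N_A}$.

Now let $\delta\le\xi^3$. Mistakes have total rate at most $\delta NC\le m/6$. Balancing the flows into and out of $\{W\ge w\}$ gives, for $w\ge1$,
$$6\,\pi(W=w)\le\pi(W=w-1)+\pi(W=w-2).$$
By induction $\pi(W=w)\le2^{-w}$, so $\pi(W>\xi m)=O(e^{-\xi m/2})$.

Let $F=\{a\ge3m\}$. Passages from $E$ to $F$ alternate with passages from $F$ to $E$, so the two have the same long-run rate $\nu$. A passage from $F$ to $E$ begins with a jump into a profile $\mathbf s$ with $a=3m-1$. The stationary rate of jumps into $\mathbf s$ is at most $NC\,\pi(\mathbf s)$. Lemma 2 and the bound on $W$ give
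$$\nu=O(Ne^{-\xi m/2}).$$

On the other hand, consider the following route from any PNE to $F$. An R-user moves from 3 to 1, which happens at rate at least $\delta N/5$. With probability at least $\delta/(5C)$, the next move is a second R-move $3\to1$, leading to $(2,0)$. Then the moves of (F2) and (F3) alternate until $a=3m$. There are fewer than $6m$ of them, and each is the next move with probability $1-O(m/N)=1-O(\xi^2)$. Hence
$$\nu\ge\pi(E)\,\frac{\delta^2N}{25C}\,e^{-O(\xi^2m)}.$$
For small $\xi$ and large $N$, the two estimates give $\pi(E)\le\delta^{-2}e^{-\xi m/4}$. ■

**Theorem 2 (Memory requirement of RSAP).** *Fix $\rho,\eta\in(0,1)$.*

*(a) As $N\to\infty$, $\;H^*(N,2)=\big(\ln N+O(\ln\ln N)\big)/\ln(1/\rho)$.*

*(b) For every fixed $C\ge3$, $\;H^*(N,C)=\Theta(N)$ as $N\to\infty$.*

*(c) For all $N$ and $C\ge2$, any $H\ge\big(9N\ln C+\ln(1/\eta)\big)/\ln(1/\rho)$ gives $\pi(E)\ge1-\eta$ in every player-specific game.*

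*Proof:* Part (c) follows from (1) and Proposition 3, and it gives the upper bound in (b). By Proposition 4, $\pi(E)\ge1-\eta$ in $\mathcal G_N$ requires $2H\ln(1/\rho)\ge cN+\ln(1-\eta)$. This is the lower bound in (b).

The upper bound in (a) follows from Proposition 2. For the lower bound, take $\mu=(1,1/e)$ and $p_j(n)=e^{-n/(2N)}$. Channel 1 is dominant, so in continuous time the users evolve independently and $\pi(E)=(1+\delta)^{-N}$. This forces $\delta=O(1/N)$. ■

## VI. Performance Evaluation

Our evaluation is analytical and concerns two points raised by [1].

*Delay.* The waiting time is stated in [1] as $O(1/\epsilon)$ for a fixed game. By Propositions 1 and 3, from a rest state the limiting constant is at most $C^{9N}$, whatever $H$ and $\rho$ are.

An exponential constant is unavoidable even without inertia. Let $\rho=0$ and $C\ge3$, and start $\mathcal G_N$ in the box with $a=3m$. Then $P$ stays in the box. By Lemma 2, each departure from $\{a\ge3m\}$ reaches $E$ before returning with probability $O(e^{-\xi m/2})$. So for fixed $C\ge3$ and $\rho=0$, the worst-case expected wait from a rest state to a rest state in $E$ is $2^{\Theta(N)}/\epsilon$ as $\epsilon\to0$.

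*Homogeneous users.* The simulations in [1] use payoffs that differ between users only by a constant factor. All users then rank the $NC$ pairs $(i,n)$ in the same way. Assume as before that there are no ties. Following Ieong *et al.* [15], consider $\sum_i\sum_{n\le n_i}\operatorname{rank}(i,n)$, with better pairs ranked higher. This positive integer increases with each improvement and is at most $N^2C$.

Without mistakes, $P$ therefore reaches $E$ within $4N^3C^2$ steps with probability at least $3/4$. As in Proposition 2, $1-\pi(E)\le16\,\delta N^3C^2$. A memory of $O(\log(NC))$ suffices for such users. The linear requirement of Theorem 2 is thus caused by differences between the users' access functions.

## VII. Conclusion

With positive inertia, no ties and vanishing exploration, the worst-case memory that RSAP needs jumps from logarithmic to linear in $N$ when a third channel is added. The linear bound comes from short improvement paths, whose worst-case length in player-specific games we determined exactly. We have not determined whether the factor $\log C$ in Theorem 2(c) is necessary when $C$ grows with $N$. Exploration rates bounded away from zero also remain to be studied.
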